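# Exact sparsity conditions for penalized estimation of normal mixtures with unknown number of components

Claude

*Autonomous unpublished manuscript*

**Abstract:** A concave penalty on the mixing proportions can remove the redundant components of an over-fitted normal mixture. For univariate mixtures with a compact parameter space and bounded order, Huang, Tang and Yao (2022) gave a sufficient condition for some local maximizer of the penalized likelihood to have the oracle property. We give necessary and sufficient conditions for the global maximizer to have it, and we allow the order to be unbounded. We assume that the component variances are bounded below and that the penalty flattens out away from zero. Most of the sufficiency statements also need a mild lower bound on the height of the penalty.

Let $\kappa_n$ be the slope of the penalty at zero. On a compact univariate rectangle, the critical slope is $n^{-1/2}$ only if all admissible variances are less than twice the largest true variance, and we find its exact order in the other cases. With unrestricted means, the condition is $\kappa_n\ge n^{-o(1)}$ in dimension one and $\kappa_n/(\log n)^{d/2-1}\to\infty$ in dimension $d\ge2$. In the latter case SCAD over-fits with probability tending to one for every tuning sequence that tends to zero. For univariate mixtures and polynomially subcritical slopes, we express the limiting probability of correct selection through the real zeros of the zeta function of a Poisson process, when the means are free or the variance range is wide and any repulsion between components has short range.

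**Keywords and phrases:** Normal mixture model, penalized estimation, order selection, oracle property, gradient function.

## 1. Introduction

Normal mixtures are a standard model for heterogeneous data, and the number of components, or order, usually has to be estimated. One approach penalizes the order itself. It is consistent under the conditions of [16], and for location mixtures [8] removed the upper bound on the order and found the minimal penalty. A second approach fuses nearby components [4, 19]. Minimax error rates for separated location mixtures were recently obtained in [7] by a spectral method.

This paper concerns a third approach, which fits too many components and shrinks the redundant mixing proportions to zero. It was proposed in [13] with logarithmic penalties and extended to other component families in [3]. Huang, Tang and Yao [12] considered general penalties, together with a term that keeps the components apart. Their main result, Theorem 3, treats univariate mixtures with a compact parameter space and a known bound on the order. It states that some maximizer selects the true order and is asymptotically normal if the slope of the penalty near zero exceeds a weighted average of its slopes at the true proportions. They conclude that SCAD [6] and MCP [24] are suitable in large samples, although SCAD almost always over-fits in their simulations.

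The maximizers constructed in [12] and [13] are local, and the data do not say which local maximizer is the good one. We study the global maximizer, for which the sparsity condition turns out to be quite different. Let $\kappa_n$ be the slope of the penalty at zero and, in dimension one, let $v_0$ be the largest true variance. Under the regularity conditions (P1)–(P3) of Section 2.2, and the height condition (H) for sufficiency, the global maximizer has the oracle property if and only if the following holds.

| Parameter space (variances bounded below) | Condition |
|---|---|
| $d=1$, compact rectangle, largest variance $v_+<2v_0$ | $\sqrt n\,\kappa_n\to\infty$ |
| $d=1$, compact rectangle, $v_+\ge2v_0$ | $\kappa_n/a_n\to\infty$, with $a_n=n^{-v_0/v_++o(1)}$ given in (3.1) |
| $d=1$, free means | $\liminf\log\kappa_n/\log n\ge0$ |
| $d\ge2$, free means | $\kappa_n/(\log n)^{d/2-1}\to\infty$ |

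No bound on the order is required. When the order is bounded, the first case has a characterization without (H). We also obtain the limiting probability of correct selection below the threshold in the second case (for short-range repulsion) and in the third. It lies strictly between zero and one for a whole interval of polynomial rates.

The proofs compare $\kappa_n$ with the supremum of Lindsay's gradient function [18], and several earlier ideas enter the study of this supremum. The irregularity caused by an unbounded mean goes back to [10]. That the Fisher information for a mixing proportion can be infinite was emphasized in [17], and the resulting stable limits for two fully specified components are studied in [1]. For a standard normal sample and a unit-variance component, the gradient function is a centered and normalized partition function of the random energy model. Its stable fluctuations were found in [2], and its relation to the Poisson zeta function in [14]. What we add is control of the supremum over the whole parameter space under an arbitrary true mixture, and a proof that this supremum decides the global optimization problem.

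Section 2 defines the estimator and proves the reduction to the gradient function. Section 3 contains the main results, Theorems 2–4. Section 4 applies them to common penalties, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Penalized estimation for over-fitted normal mixtures

### 2.1. Motivating example

Let $X_1,\dots,X_n$ have the standard normal density $f_0$, and fit $(1-\pi)f_0+\pi\phi_\theta$, where $\phi_\theta$ is the normal density with mean and variance $\theta=(\mu,v)$. Subtract a penalty $np_n(\pi)$ with $p_n'(0+)=\kappa_n$. The derivative of the criterion at $\pi=0$ is $n\{D_n(\theta)-\kappa_n\}$, where

$$D_n(\theta)=\frac1n\sum_{i=1}^n r_\theta(X_i)-1,\qquad r_\theta=\frac{\phi_\theta}{f_0}.\tag{2.1}$$

For a local maximum at $\pi=0$, it is enough to place the empty component at one $\theta$ with $D_n(\theta)<\kappa_n$. A global maximum at $\pi=0$ requires $D_n(\theta)\le\kappa_n$ for every $\theta$.

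The second requirement is much stronger. If $v\ge2$, then $r_\theta(X_1)$ has infinite variance, and $D_n(\theta)$ fluctuates on a scale larger than $n^{-1/2}$. A narrow component whose mean is near the edge of the sample has a similar effect.

### 2.2. The estimator and its reduction to the gradient function

Let $\phi_\theta$ be the normal density on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma)$, written $(\mu,v)$ if $d=1$. Fix $v_->0$. We consider a compact and a free parameter space:

- **(C)** $d=1$ and $\Theta=[\mu_-,\mu_+]\times[v_-,v_+]$.
- **(F)** $d\ge1$ and $\Theta=\mathbb R^d\times\{\Sigma:\Sigma\succeq v_-I_d\}$.

Let $\mathcal G_M$ be the set of distributions $G=\sum_m\pi_m\delta_{\theta_m}$ on $\Theta$ with finitely many, and at most $M$, atoms. The atoms are distinct and their weights are positive. Put $f_G=\sum_m\pi_m\phi_{\theta_m}$.

The observations are independent with density $f_0=f_{G_0}$, where $G_0$ has $M_0$ atoms $\theta_{m0}$, all interior to $\Theta$, with weights $\pi_{m0}$. When $d=1$, $v_0$ is the largest true variance. Fix $M$ with $M_0<M\le\infty$. We maximize over $\mathcal G_M$ the criterion

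$$\ell_p(G)=\sum_{i=1}^n\log f_G(X_i)-A(G)-n\sum_mp_n(\pi_m),\qquad A(G)=\alpha\sum_{j<k}\log^+\frac{\gamma}{|\theta_j-\theta_k|},\tag{2.2}$$

where $\alpha\ge0$ and $\gamma>0$ are fixed.

**Remark 1.** The term $A$ is the truncated logarithmic repulsion of [12], and $\alpha=0$ gives a criterion of the type in [13]. In [12] the repulsion also involves the empty components. Optimizing their positions gives exactly $A$, up to a constant, in case (F). In case (C) it gives a nonnegative function of the support that is continuous at configurations of distinct atoms and does not increase when an atom is deleted. Proposition 1, Theorem 1(a) and Theorem 2 use only these properties, so they hold under either convention.

**Regularity conditions on the penalty**

- **(P1)** $p_n$ is concave and nondecreasing on $[0,1]$, $p_n(0)=0$, and $\kappa_n=\lim_{\pi\downarrow0}p_n(\pi)/\pi\in(0,\infty)$.
- **(P2)** For each $\eta\in(0,1)$, $p_n$ is twice continuously differentiable on $[\eta,1]$ for large $n$, with $p_n'(\eta)=O(n^{-1/2})$ and $\sup_{[\eta,1]}|p_n''|\to0$.
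- **(P3)** $p_n(1)\to0$, and $p_n(\eta)/p_n(1)\to1$ for each $\eta\in(0,1)$.

Condition (P2) is a locally uniform version of (R4)–(R6) in [12]. Condition (P3) is not assumed there. It holds, with the tunings listed in Section 4, for every penalty considered there except the Lasso, which is constant on the simplex. Some sufficiency statements also use the following height condition.

- **(H)** There are $\tau_n\in(0,1]$ with $p_n(\tau_n)\ge\kappa_n\tau_n/2$ and $np_n(\tau_n)/(\log n)^{d+1}\to\infty$.

Write $L(G)=\sum_i\log(f_G/f_0)(X_i)$, and let $\|\cdot\|$ be the $L^2$ norm on the unit ball $B$ of $\mathbb R^d$. Set $\Lambda_n=1$ in case (C) with $v_+<2v_0$ and $M<\infty$, and $\Lambda_n=(\log n)^{d+1}$ otherwise.

**Lemma 1.** *For some $c>0$,* $\ \sup_{G\in\mathcal G_M}\{L(G)+cn\|f_G-f_0\|^2\}=O_p(\Lambda_n)$.

This lemma is a tool. The logarithmic bound follows the entropy method of [9, 20], and the bounded case uses the finite generation of analytic ideals, as in singular learning theory [23].

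Let $\psi=(\pi_1,\dots,\pi_{M_0-1},\theta_1,\dots,\theta_{M_0})$ parametrize the distributions $G_\psi$ with $M_0$ atoms, and write $f_\psi=f_{G_\psi}$. At the true value $\psi_0$, let $\dot\ell$ be the score, $I$ the Fisher information, and $\mathbf b_n$ the gradient of $\psi\mapsto\sum_{m\le M_0}p_n(\pi_m)$. Put $S_n=n^{-1/2}\sum_i\dot\ell(X_i)$.

**Proposition 1.** *Assume (P1)–(P3). With probability tending to one, $\ell_p$ attains its maximum over $\mathcal G_{M_0}$, and every maximizer is of the form $G_{\tilde\psi}$. After relabelling,*

$$\sqrt n\,(\tilde\psi-\psi_0+I^{-1}\mathbf b_n)=I^{-1}S_n+o_p(1)\ \xrightarrow{d}\ N(0,I^{-1}).\tag{2.3}$$

Define two disjoint events:

- $E_n$ (exact selection): $\ell_p$ attains its supremum over $\mathcal G_M$, and every maximizer has exactly $M_0$ atoms.
- $O_n$ (over-fitting): some $G\in\mathcal G_{M_0+1}$ has $\ell_p(G)>\sup_{\mathcal G_{M_0}}\ell_p$.

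We say that the **global oracle property** holds if $P(E_n)\to1$. On $E_n$, every global maximizer is also a maximizer for known order. The property therefore gives both order selection consistency and (2.3), for every global maximizer. Probabilities may be read as inner or outer probabilities throughout.

Define $D_n$ by (2.1), and let $D_n^*=\sup_\Theta D_n$. Fix $\gamma'>0$, with $\gamma'>\gamma$ if $\alpha>0$. Let $D_n^\circ$ be the supremum of $D_n$ over the points of $\Theta$ at distance at least $\gamma'$ from all true atoms.

**Theorem 1.** *Assume (P1)–(P3).*

*(a) Let $\tau_n\in(0,1]$ and $k_n=p_n(\tau_n)/\tau_n$. Suppose that $np_n(\tau_n)/\Lambda_n\to\infty$. Suppose also that $\sqrt n\,k_n\to\infty$ in case (C), or $\sqrt n\,k_n/\log n\to\infty$ in case (F). Then*

$$P\big(\{D_n^*\le k_n/2\}\setminus E_n\big)\to0.$$

*(b)* $\ P\big(\{D_n^\circ>2\kappa_n+n^{-1/2}\log^2n\}\setminus O_n\big)\to0$.

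## 3. Order selection and asymptotic properties

### 3.1. Size of the gradient function

For $d=1$, let $m_+$ and $m_-$ be the largest and smallest means among the true components of variance $v_0$, and put $R=(2v_0\log n)^{1/2}$. In case (C), set $q=v_0/v_+$, $\Delta=\max(\mu_+-m_+,\,m_--\mu_-)$ and

$$a_n=\begin{cases}n^{-1/2},&v_+<2v_0,\\ n^{-1/2}e^{\Delta R/v_+},&v_+=2v_0,\\ n^{-q}(\log n)^{(q-1)/2}e^{\Delta R/v_+},&v_+>2v_0.\end{cases}\tag{3.1}$$

**Proposition 2.** *In case (C), $\sup_\Theta|D_n|=O_p(a_n)$.*

When the likelihood ratios are heavy-tailed, even the polynomial order of $D_n^*$ is random. Let $N$ be a unit-rate Poisson process, and define

$$\zeta(s)=\int_0^\infty u^{-s}\,d\{N(u)-u\}=s\int_0^\infty u^{-s-1}\{N(u)-u\}\,du,\qquad \tfrac12<s<1.\tag{3.2}$$

This is the Poisson zeta function of [14], the analytic continuation of the sum of the $(-s)$-th powers of the arrival times.

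**Lemma 2.** *Almost surely, $\zeta$ has no multiple zero in $(1/2,1)$, tends to $-\infty$ as $s\uparrow1$, and takes positive values arbitrarily close to $1/2$. For each $s\in(1/2,1)$,*

$$P\{\zeta(s)=0\}=0,\qquad P\{\zeta(s)<0\}=s,\qquad P\{\zeta<0\text{ on }[s,1)\}>0.$$

For $d=1$, define $\bar s$ and a decreasing function $e$ by

$$\begin{aligned}&\bar s=1-v_0/v_+,&&e(s)=1-s&&\text{in case (C) with }v_+>2v_0,\\ &\bar s=1,&&e(s)=(v_-/v_0)(1-s)^2&&\text{in case (F).}\end{aligned}\tag{3.3}$$

Let $\zeta_+$ and $\zeta_-$ be independent copies of $\zeta$, one for each tail of the sample, and put

$$s^*=\sup\{s\in(1/2,\bar s):\max(\zeta_+(s),\zeta_-(s))>0\}.$$

By Lemma 2, $1/2<s^*<1$ almost surely.

**Proposition 3.** *In both cases of (3.3), $-\log D_n^*/\log n\to e(s^*)$ in distribution. The same holds for $D_n^\circ$, provided that $\gamma'\le v_0$ in case (C).*

In higher dimensions the supremum does not tend to zero.

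**Proposition 4.** *In case (F) with $d\ge2$, put $a_n=(\log n)^{d/2-1}$. Then $D_n^*=O_p(a_n)$. Moreover, $\liminf_nP(D_n^\circ>Ka_n)$ is positive for every $K>0$ and tends to one as $K\downarrow0$.*

### 3.2. Oracle properties

The first theorem covers the compact univariate setting of [12].

**Theorem 2.** *Consider case (C), and assume (P1)–(P3).*

*(a) If $v_+<2v_0$ and $M<\infty$, the global oracle property holds if and only if $np_n(n^{-1/2})\to\infty$.*

*(b) For every $v_+$ and every $M\le\infty$, the global oracle property implies $\kappa_n/a_n\to\infty$, with $a_n$ as in (3.1). Under (H) the converse holds.*

The next theorem removes compactness, apart from the lower bound on the variances, and allows any dimension. Both extensions are named as future work in [12].

**Theorem 3.** *Consider case (F) with $M\le\infty$, and assume (P1)–(P3).*

*(a) Let $d=1$. The global oracle property implies $\liminf\log\kappa_n/\log n\ge0$, and under (H) the converse holds. If $\limsup\log\kappa_n/\log n\le-v_-/(4v_0)$, then $P(O_n)\to1$.*

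*(b) Let $d\ge2$. The global oracle property implies $\kappa_n/(\log n)^{d/2-1}\to\infty$, and under (H) the converse holds. If this ratio tends to zero, then $P(O_n)\to1$.*

The last theorem describes the transition from consistency to certain failure.

**Theorem 4.** *Let $d=1$ and assume (P1)–(P3), with $\log\kappa_n/\log n\to-\nu$. Consider one of the following cases:*

- *Case (F), with $\nu>0$ and $s_\nu=1-(\nu v_0/v_-)^{1/2}$.*
- *Case (C), with $v_+>2v_0$, $\nu>v_0/v_+$ and $s_\nu=1-\nu$, and with $\alpha=0$ or $\gamma<v_0$.*

*If $s_\nu\le1/2$, then $P(O_n)\to1$. If $s_\nu>1/2$ and (H) holds, then*

$$P(E_n)\to Q^2,\qquad P(O_n)\to1-Q^2,\qquad Q=P\{\zeta<0\text{ on }[s_\nu,\bar s)\}\in(0,s_\nu].$$

In case (F), $Q$ is the probability that $\zeta$ has no zero in $[s_\nu,1)$. The limit does not depend on $M$, on $M_0$ or on the shape of the penalty.

## 4. Application to common penalties

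The table lists the penalties studied in [12], including the truncated $L_1$ penalty (TLP) of [22] and the two penalties of [13]. The tuning parameters may depend on $n$, except for the SCAD constant $a>2$. In each row $p_n(\tau_n)\ge\kappa_n\tau_n/2$, so (H) holds if the last entry, divided by $(\log n)^{d+1}$, tends to infinity.

| Penalty | (P1)–(P3) hold if | $\kappa_n$ | $\tau_n$ | Order of $np_n(\tau_n)$ |
|---|---|---|---|---|
| SCAD, $p'=\min\{\lambda,(a\lambda-\pi)_+/(a-1)\}$ | $\lambda\to0$ | $\lambda$ | $\lambda$ | $n\lambda^2$ |
| MCP, $p'=(\lambda-\pi/a)_+$ | $a\lambda\to0$, $a\lambda^2\to0$ | $\lambda$ | $a\lambda$ | $na\lambda^2$ |
| TLP, $\lambda\min(\pi/\tau,1)$ | $\lambda\to0$, $\tau\to0$ | $\lambda/\tau$ | $\tau$ | $n\lambda$ |
| log, $\lambda\log(1+\pi/\delta)$ | $\delta\to0$, $\lambda=O(n^{-1/2})$, $\lambda\log\delta\to0$ | $\lambda/\delta$ | $\delta$ | $n\lambda$ |
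| log-SCAD, $\lambda\log\{1+p_{\rm SCAD}(\pi)/(\lambda\delta)\}$ | $\delta\le\lambda\to0$, $\lambda\log\delta\to0$ | $\lambda/\delta$ | $\delta$ | $n\lambda$ |

For SCAD, and for MCP with fixed $a$, we have $np_n(n^{-1/2})\asymp\min(\sqrt n\lambda,n\lambda^2)$, which settles the case of Theorem 2(a). When $v_+\ge2v_0$ or the means are free, the slope condition itself implies (H). Theorems 2 and 3 therefore give a complete answer for these penalties.

**Corollary 1.** *Use SCAD or MCP with fixed $a$ and $\lambda_n\to0$, and let $M<\infty$.*

*(a) In case (C), the global oracle property holds if and only if $\lambda_n/a_n\to\infty$.*

*(b) In case (F) with $d=1$, it holds if and only if $\log\lambda_n/\log n\to0$. If $\lambda_n=O(n^{-1/4})$, then $P(O_n)\to1$.*

*(c) In case (F) with $d\ge2$, $P(O_n)\to1$ for every such sequence $\lambda_n$.*

In contrast, TLP with $\lambda=n^{-1/2}$ and $\tau=n^{-1}$ has the global oracle property in (C) and (F), for every $d$ and every $M\le\infty$. So does log-SCAD with $\lambda=n^{-1/2}$ and $\delta=n^{-1}$. For both, $\mathbf b_n=0$ for large $n$, so the estimator is efficient.

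## 5. Conclusion and discussion

A penalty on the mixing proportions must be steep enough at zero to outweigh a light component fitted to the extreme observations. Theorems 2 and 3 give the required slope. SCAD ties this slope to the width of the region where the penalty increases, so the slope vanishes together with that width. TLP and the logarithmic penalties control the two separately.

This agrees with the ranking of penalties in the simulations of [12], and it shows that SCAD can fail in the limit as well as in small samples. Our results concern the global maximizer, deterministic tuning and a fixed true mixture. They do not cover the output of an EM run, tuning by BIC, or uniformity over $G_0$. The height condition (H) is sufficient, and we do not claim that its power of $\log n$ is the best possible.

## Appendix: Proofs

We abbreviate "with probability tending to one" to w.h.p. Positive constants $c,C$ may change from line to line.

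All densities $f_G$ are bounded by one constant. For $y>0$ we have $\log y\le y-1$, and for bounded $y$ we have $\log y\le y-1-c(y-1)^2$. Hence

$$L(G)\le n\int D_n\,dG-cn\|f_G-f_0\|_n^2,\qquad \|g\|_n^2=\frac1n\sum_{i:X_i\in B}\frac{g^2}{f_0^2}(X_i).\tag{A.1}$$

We also use the following standard fact. If the $\theta_j$ are distinct, the $P_j$ are polynomials and $\sum_jP_j\phi_{\theta_j}=0$ on $B$, then every $P_j$ is zero. Indeed, the identity extends to $\mathbb R^d$ by analyticity, and the terms have different orders of decay along a generic ray. In particular, the derivatives of $f_\psi$ at $\psi_0$ are linearly independent on $B$, and $I$ is nonsingular.

**Proof of Lemma 1.** *The general bound.* W.h.p. the sample lies in the cube $[-R',R']^d$, where $R'=C\sqrt{\log n}$. Each $f_G$ is entire, with $|f_G(z)|\le C\exp\{|\operatorname{Im}z|^2/(2v_-)\}$. By Cauchy's estimates on the polydisc of radius $2R'$, the coefficient of $z^k$ in $f_G(R'z)$ is at most $n^C2^{-|k|}$ in modulus.

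Keep the coefficients with $|k|\le C'\log n$, for a large $C'$, and round them to multiples of $n^{-3}$. This divides $\mathcal G_\infty$ into $J\le\exp\{C(\log n)^{d+1}\}$ classes, within each of which the densities differ by at most $n^{-2}$ on the cube. Choose a density $f_j$ from each class, and put

$$h_j^2=\int(\sqrt{f_j}-\sqrt{f_0})^2,\qquad Y_j=\sum_i\log\frac{f_j+n^{-2}}{f_0}(X_i)+nh_j^2.$$

Since $\int\{(f_j+n^{-2})f_0\}^{1/2}\le1-h_j^2/2+C/n$, we have $Ee^{Y_j/2}\le C$. Thus $\max_jY_j\le2\log J+O_p(1)$. For $G$ in class $j$, $L(G)\le Y_j-nh_j^2$ and $\|f_G-f_0\|^2\le Ch_j^2+Cn^{-4}$. This proves the general bound.

*The case $\Lambda_n=1$.* Choose a bounded complex neighbourhood $\Omega\subset\mathbb C^2$ of $\Theta$ on which $v$ stays away from zero and $\operatorname{Re}(1/v)\ge1/(2v_0)+c$. Then $\int\sup_\Omega|\phi_\theta(x)|^2/f_0(x)\,dx<\infty$.

Regard $e_x:\theta\mapsto\phi_\theta(x)$ as an element of the Hilbert space of square-integrable holomorphic functions on $\Omega$. Let $\mathcal H$ be the closed span of $g_j=\int_Bx^je_x\,dx$, $j\ge0$. If $g\perp\mathcal H$, the entire function $x\mapsto\langle e_x,g\rangle$ is orthogonal to all polynomials on $B$, so it vanishes. Hence $\mathcal H$ contains every $e_x$. It then also contains $\partial_xe_x$, the constant $1=\int e_x\,dx$, and $D_n$. Moreover, $E\|D_n\|_{\mathcal H}^2=O(1/n)$.

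For $g\in\mathcal H$, the quantity $T_G(g)=\int g\,d(G-G_0)$ is holomorphic in the $M$ weights and $M$ atoms of $G$, where zero weights and repeated atoms are now allowed. It is a locally uniform limit of linear combinations of the functions $T_G(g_j)=\int_Bx^j(f_G-f_0)\,dx$.

Every ideal of holomorphic germs at a point is finitely generated, and is closed under uniform convergence on a fixed neighbourhood of that point [11, Section 6.3]. So near each parameter point, $T_G(g)$ is a combination of finitely many $T_G(g_j)$ with holomorphic coefficients. By compactness of the parameter set, $|T_G(g)|\le C_g\|f_G-f_0\|$ on $\mathcal G_M$. The uniform boundedness principle gives

$$|T_G(g)|\le C\|g\|_{\mathcal H}\|f_G-f_0\|,\qquad g\in\mathcal H,\ G\in\mathcal G_M.$$

Taking $g=e_x$ and $g=\partial_xe_x$ shows that the functions $(f_G-f_0)/\|f_G-f_0\|$ are uniformly bounded and uniformly Lipschitz on $B$. By the Arzelà–Ascoli theorem and the law of large numbers, w.h.p. $\|f_G-f_0\|_n\ge c\|f_G-f_0\|$ for all $G$. Now take $g=D_n$, and note that $\int D_n\,dG_0=0$. By (A.1),

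$$L(G)\le O_p(\sqrt n)\|f_G-f_0\|-cn\|f_G-f_0\|^2$$

uniformly in $G$, which proves the claim. ∎

**Lemma A.1.** *(i) If $G_k\in\mathcal G_{M_0}$ and $\|f_{G_k}-f_0\|\to0$, then eventually $G_k=G_{\psi_k}$, with $\psi_k\to\psi_0$ after relabelling.*

*(ii) Let $G=(1-w)G_\psi+wG'$, where $G'\in\mathcal G_\infty$, $0\le w\le1$, and $\xi=|\psi-\psi_0|$ is at most a small constant. Then*

$$\xi\le C(\|f_G-f_0\|+w).\tag{A.2}$$

*There are $Z_n=O_p(1)$ such that w.h.p., for all such $G$,*

$$L(G)\le Z_n\sqrt n\,\xi+nwD_n^*-cn(\xi-Cw)_+^2.\tag{A.3}$$

*(iii) W.h.p., for all $i$ and all $\psi$ with $\xi\le1/\log n$,*

$$|f_0(X_i)/f_\psi(X_i)-1|\le C\xi(1+|X_i|^2)\le C\xi\log n.\tag{A.4}$$

*Proof.* (i) Along a subsequence the weights converge, and each atom either converges or tends to infinity. In the second case its density tends to zero uniformly on $B$. The limit is a sub-probability mixture that equals $f_0$ on $B$, so its mixing measure is $G_0$ by linear independence. As there are at most $M_0$ atoms, the claim follows.

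(ii) Linear independence and Taylor's formula give $\|f_\psi-f_0\|\ge c\xi$. By the law of large numbers for the Gram matrix of the derivatives, w.h.p. also $\|f_\psi-f_0\|_n\ge c\xi$. Since $|f_G-f_\psi|\le Cw$, we obtain (A.2) and $\|f_G-f_0\|_n\ge c(\xi-Cw)_+$.

The function $\psi\mapsto\int D_n\,dG_\psi$ vanishes at $\psi_0$. On a small ball around $\psi_0$, each of its derivatives has mean zero and variance $O(1/n)$. By the Sobolev inequality, its gradient is $O_p(n^{-1/2})$ uniformly on that ball. Now (A.3) follows from (A.1).

(iii) Near $\psi_0$, $|\nabla_\psi\log f_\psi(x)|\le C(1+|x|^2)$. Also $\max_i|X_i|^2\le C\log n$ w.h.p. ∎

**Proof of Proposition 1.** Let $G\in\mathcal G_{M_0}$ satisfy $\ell_p(G)\ge\ell_p(G_0)$. Then $L(G)\ge-nM_0p_n(1)-A(G_0)=-o(n)$. By Lemma 1 and Lemma A.1(i), w.h.p. $G=G_\psi$ with $\xi=o_p(1)$, uniformly over such $G$. The maximum is therefore attained in a compact neighbourhood of $\psi_0$.

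By (A.3) with $w=0$ and (P2), $0\le(Z_n+C)\sqrt n\,\xi-cn\xi^2+A(G_0)$. Hence $\xi=O_p(n^{-1/2})$.

The third derivatives of $\log f_\psi(x)$ near $\psi_0$ are bounded by a polynomial in $|x|$. With (P2) and the continuity of $A$, Taylor's formula gives, uniformly for bounded $t$,

$$\ell_p(G_{\psi_0+t/\sqrt n})-\ell_p(G_0)=t^{\top}(S_n-\sqrt n\,\mathbf b_n)-\tfrac12t^{\top}It+o_p(1).$$

Since $\sqrt n\,\mathbf b_n=O(1)$, (2.3) follows. ∎

**Proof of Theorem 1.** (a) We work on $\{D_n^*\le k_n/2\}$ and consider all $G\in\mathcal G_M$ with $\ell_p(G)\ge\ell_p(G_0)$. The stochastic orders below are uniform over these $G$. By Proposition 1, it suffices to show that w.h.p. each of them with more than $M_0$ atoms is strictly worse than some member of $\mathcal G_{M_0}$.

*Step 1: there are exactly $M_0$ heavy atoms.* Lemma 1 gives

$$n\sum_mp_n(\pi_m)+cn\|f_G-f_0\|^2\le n\sum_{m\le M_0}p_n(\pi_{m0})+O_p(\Lambda_n).\tag{A.5}$$

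Since $\Lambda_n=o(np_n(1))$, it follows that $\sum_mp_n(\pi_m)\le\{M_0+o_p(1)\}p_n(1)$ and $\|f_G-f_0\|=o_p(1)$.

By (P3), choose $t_n\to0$ with $p_n(t_n)/p_n(1)\to1$. W.h.p. $\sum_mp_n(\pi_m)<(M_0+1)p_n(t_n)$, so at most $M_0$ weights exceed $t_n$. Let $w$ be the sum of the other weights. By concavity these contribute at least $wp_n(t_n)/t_n$ to the sum, so $w\le(M_0+1)t_n$.

Apply Lemma A.1(i) to the normalized heavy part. It gives $G=(1-w)G_\psi+wG'$ with $\xi=o_p(1)$, where $G'$ is carried by the light atoms.

*Step 2: the light atoms pay a linear penalty.* By subadditivity, the light atoms contribute at least $p_n(w)$ to $\sum_mp_n(\pi_m)$. Let $\eta=\min_m\pi_{m0}/2$. Multiplying the weights of $G_\psi$ by $1-w$ lowers their contribution by at most $p_n'(\eta)w$. By concavity,

$$p_n'(\eta)\le p_n(1)/\eta,\qquad p_n(w)\ge\frac{w\,p_n(t_n)}{(M_0+1)t_n},$$

so $p_n'(\eta)w=o(1)p_n(w)$. Writing $\pi_m(\psi)$ for the weights of $G_\psi$, we obtain

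$$\sum_mp_n(\pi_m)\ge\sum_{m\le M_0}p_n(\pi_m(\psi))+\tfrac78p_n(w).\tag{A.6}$$

The sum on the right is at least $\sum_mp_n(\pi_{m0})-Cp_n'(\eta)\xi$. Insert this in (A.5), and use (A.2), (P2) and $p_n'(\eta)w=o(1)p_n(w)$. The result is

$$\tfrac12np_n(w)\le O_p(\Lambda_n)+C\sqrt n\|f_G-f_0\|-cn\|f_G-f_0\|^2\le O_p(\Lambda_n).$$

Thus w.h.p. $w<\tau_n$, and so $p_n(w)\ge k_nw$. Since $A(G)\ge A(G_\psi)$, (A.6) yields

$$\ell_p(G)-\ell_p(G_\psi)\le L(G)-L(G_\psi)-\tfrac34nk_nw.\tag{A.7}$$

*Step 3: the heavy atoms are root-$n$ consistent.* Combining (A.7), (A.3) and (P2),

$$0\le\ell_p(G)-\ell_p(G_0)\le(Z_n+C)\sqrt n\,\xi-cny^2-\tfrac14nk_nw+A(G_0),\qquad y=(\xi-Cw)_+.$$

We have $\xi\le y+Cw$ and $\sqrt n\,k_n\to\infty$. Hence w.h.p.

$$cny^2+\tfrac18nk_nw\le(Z_n+C)\sqrt n\,y+A(G_0).$$

Therefore $y=O_p(n^{-1/2})$ and $nk_nw=O_p(1)$. It follows that $\xi=O_p(n^{-1/2})$.

*Step 4: deleting the light atoms.* Put $W_n=\sup_\theta n^{-1}\sum_i(1+|X_i|^2)r_\theta(X_i)$. In case (C), $W_n=O_p(1)$, because $\int(1+x^2)\sup_\theta\phi_\theta(x)\,dx<\infty$. In case (F), w.h.p. $W_n\le C(1+D_n^*)\log n\le C(1+k_n)\log n$. In both cases $\xi W_n=o_p(k_n)$. By (A.4),

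$$L(G)-L(G_\psi)\le w\sum_i\Big\{\frac{f_{G'}}{f_\psi}(X_i)-1\Big\}\le nw(D_n^*+C\xi W_n)\le nwk_n\{\tfrac12+o_p(1)\}.$$

With (A.7), this gives $\ell_p(G)<\ell_p(G_\psi)$ whenever $w>0$.

(b) Take $\theta$ in the set defining $D_n^\circ$, with $D_n(\theta)>2\kappa_n+n^{-1/2}\log^2n$. By (A.4) and Proposition 1, for some $\varepsilon_n=O_p(n^{-1/2}\log n)$,

$$\tilde D:=\frac1n\sum_i\frac{\phi_\theta}{f_{\tilde\psi}}(X_i)-1\ge(1-\varepsilon_n)D_n(\theta)-\varepsilon_n.$$

Thus w.h.p. $\tilde D>\kappa_n$. Also w.h.p. adding the atom $\theta$ to $G_{\tilde\psi}$ leaves $A$ unchanged. Reducing the other weights cannot increase their penalty. So, as $w\downarrow0$,

$$\ell_p((1-w)G_{\tilde\psi}+w\delta_\theta)-\ell_p(G_{\tilde\psi})\ge nw(\tilde D-\kappa_n)-O(w^2)>0.\qquad∎$$

**Univariate tail estimates.** For $d=1$, let $F$ be the true distribution function, $\bar F=1-F$ and $h=f_0/\bar F$. Define $x(u)$ by $n\bar F(x(u))=u$, and put $x_n=x(1)$. On $x\ge0$ we have $f_0\asymp\phi_{(m_+,v_0)}$. Mills' ratio gives, as $x\to\infty$ and for fixed $u$,

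$$\begin{gathered}h(x)=x/v_0+O(1),\qquad -f_0'(x)/f_0(x)=x/v_0+O(1),\\ x(u)=m_++R+o(1),\qquad nf_0(x_n)\asymp R.\end{gathered}\tag{A.8}$$

The left tail is symmetric. There we write $x_n^-=F^{-1}(1/n)=m_--R+o(1)$.

**Proof of Proposition 2.** Let $\phi_\pm$ and $r_\pm$ correspond to $\theta_\pm=(\mu_\pm,v_+)$. By symmetry it suffices to treat the contribution of $[0,\infty)$. Let $a_n^+\le a_n$ be (3.1) with $\Delta$ replaced by $\Delta_+=\mu_+-m_+$. Put

$$V_n=\frac1n\int_0^{x_n}\frac{\phi_+^2}{f_0},\qquad T_n=\int_{x_n}^\infty\phi_+.$$

By (A.8), $\phi_+(x_n)\asymp(R/n)^qe^{\Delta_+R/v_+}$ and $T_n\asymp\phi_+(x_n)/R\asymp r_+(x_n)/n$. With $y=x-m_+$, the integrand of $V_n$ is of order

$$\exp\Big\{\Big(\frac1{2v_0}-\frac1{v_+}\Big)y^2+\frac{2\Delta_+y}{v_+}\Big\}.$$

So $V_n$ is of order $1/n$, $n^{-1}e^{2\Delta_+R/v_+}$ and $T_n^2$ in the three cases of (3.1). In each case,

$$V_n^{1/2}\asymp a_n^+,\qquad T_n\asymp r_+(x_n)/n=O(a_n^+).\tag{A.9}$$

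On $[0,\infty)$, the functions $\phi_\theta/\phi_+$ are uniformly bounded and log-concave. Their upper level sets are therefore intervals. Integrating over the level shows that the contribution of $[0,\infty)$ to $nD_n(\theta)$ is bounded in modulus, for all $\theta$, by

$$C\sup_{t\ge0}\Big|\sum_i\big[r_+(X_i)1\{0\le X_i\le t\}-Er_+(X_i)1\{0\le X_i\le t\}\big]\Big|.$$

Symmetrize, and apply Lévy's maximal inequality conditionally on the sample. The expectation of this bound is at most

$$CE\Big(\sum_ir_+^2(X_i)1\{X_i\ge0\}\Big)^{1/2}\le Cn(V_n^{1/2}+T_n),$$

where the sum has been split at $x_n$. Now apply (A.9). ∎

**Proof of Lemma 2.** We use three facts from [14, Section 2.2]. Almost surely $\zeta(s)-1/(s-1)$ is analytic on $\operatorname{Re}s>1/2$. The variable $\zeta(s)$ is stable with index $1/s$ and skewness one. As $s\downarrow1/2$, $\sqrt{2s-1}\,\zeta(s)\to N(0,1)$ in distribution.

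The first fact gives the limit as $s\uparrow1$. Since $\zeta(s)$ has mean zero, it is strictly stable, and Zolotarev's formula for the positivity probability [25] gives $P\{\zeta(s)>0\}=1-s$.

The characteristic function of $\zeta(s)$ has modulus $\exp(-c_s|t|^{1/s})$, where $c_s=\int_0^\infty(1-\cos u^{-s})\,du$. So $\zeta(s)$ has a density that is bounded locally uniformly in $s$. Bulinskaya's lemma [5, Section 4.5] states that a $C^1$ process on a compact interval with uniformly bounded marginal densities almost surely has no multiple zero. It applies on every compact subinterval of $(1/2,1)$.

The event $\{\limsup_{s\downarrow1/2}\sqrt{2s-1}\,\zeta(s)\ge1\}$ does not depend on the points of $N$ in any bounded interval. It has positive probability by the third fact, and hence probability one by Kolmogorov's zero-one law.

Finally, fix $\beta\in(1/2,s)$. Choose $K$ so that, with positive probability, $|N(u)-u|\le Ku^\beta$ for all $u$. For any $T$, there is then positive probability that $N(T)=0$ and $|N(T+u)-u|\le Ku^\beta$ for all $u$. On this event, (3.2) gives

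$$\zeta(t)\le-\frac{T^{1-t}}{1-t}+\frac{KT^{\beta-t}}{t-\beta},\qquad s\le t<1.$$

The right side is negative once $T^{1-\beta}>K/(s-\beta)$. ∎

**Proof of Proposition 3.** *Step 1: a coupling.* Let $\Gamma_j^\pm$ be the arrival times of independent Poisson processes $N^\pm$, with zeta functions $\zeta_\pm$. Put $k=\lfloor(n+1)/2\rfloor$. List the first $k$ spacings of $N^+$, followed by the first $n+1-k$ spacings of $N^-$ in reverse order, and divide by their total. These have the law of uniform spacings. We may therefore take their partial sums as the ordered values of $\bar F(X_i)$. Define

$$N_n^+(u)=\#\{i:n\bar F(X_i)\le u\},\qquad N_n^-(u)=\#\{i:nF(X_i)\le u\}.$$

Almost surely, $\Gamma_j^\pm-j=O(j^\beta)$ for every $\beta\in(1/2,1)$. Hence the $j$-th point $u_j$ of $N_n^\pm$ converges to $\Gamma_j^\pm$, and it satisfies $|u_j-j|\le Kj^\beta$ and $u_j\ge j/K$ for all $j\le n$. Here and below, $K$ may depend on the realization and on fixed parameters such as $\beta$, but not on $n$. Consequently $N_n^\pm(u)\to N^\pm(u)$ for almost every $u$, and

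$$|N_n^\pm(u)-u|\le K\min(u,u^\beta),\qquad0<u<n.\tag{A.10}$$

Fix a realization for which these statements and the almost sure statements of Lemma 2 hold, and for which $\zeta_\pm(\bar s)\ne0$ in case (C). We prove convergence along it.

Let $U_n(x)=\#\{i:X_i>x\}-n\bar F(x)$. Integration by parts gives

$$nD_n(\theta)=\int r_\theta'(x)U_n(x)\,dx.\tag{A.11}$$

In case (C), assign to $\theta=(\mu,v)$ the index $s=1-v_0/v$. In case (F), every $\phi_\theta$ is a mixture of normal densities of variance $v_-$, so we need only consider $v=v_-$. There we put $\rho=v_-/v_0$ and assign the index $s$ to the means $\pm\mu(s)$, where $\mu(s)=R\{1-\rho(1-s)\}$.

*Step 2: small indices.* Let $1/2<s_1<\beta'<\beta<1$. We have $|r_\theta'|\le C(1+|x|+|\mu|)r_\theta$ and $\min(F,\bar F)\le Cf_0$. Also $(1+|x|)f_0(x)^{\beta-1}\le C\exp\{(1-\beta')x^2/(2v_0)\}$. By (A.10), (A.11) and a Gaussian integral,

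$$|D_n(\theta)|\le K(1+|\mu|)\,n^{\beta-1}\exp\Big\{\frac{(1-\beta')\mu^2}{2\{v_0-(1-\beta')v\}}\Big\}$$

for $v\le v_0/(1-s_1)$. Let $\beta$ and $\beta'$ decrease to $s_1$. We obtain

$$|D_n(\theta)|\le n^{-e(s_1)+o(1)},\tag{A.12}$$

uniformly over $v\le v_0/(1-s_1)$ in case (C), and over $|\mu|\le\mu(s_1)$ in case (F).

*Step 3: intermediate indices.* Let $s$ range over a compact subset of $(1/2,1)$, and in case (F) take $\mu=\mu(s)$. Choose $\beta>1/2$ and $\eta>0$ so that $\beta<s-\eta$ and $s+\eta<1$ on this set. Define

$$\sigma_\theta(x)=\frac{(\log r_\theta)'(x)}{h(x)},\qquad g(u)=\frac{r_\theta(x(u))}{r_\theta(x_n)},\qquad\text{so that}\quad-\frac{ug'(u)}{g(u)}=\sigma_\theta(x(u)).$$

We claim that the following hold uniformly in $\theta$, for each fixed $\varepsilon>0$ and large $n$. The constant $x_0$ is large and finite in case (C), and equals $-\infty$ in case (F).

1. $\sigma_\theta(x(u))\to s$, locally uniformly in $u\in(0,\infty)$.
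2. $\sigma_\theta\ge s-\eta$ on $(x_0,x(\varepsilon)]$.
3. $-C\le\sigma_\theta\le s+\eta$ on $[x_n,\infty)$.

In case (C), (A.8) gives $\sigma_\theta(x)=s+O(1/x)$, which proves all three. In case (F), it gives

$$\sigma_\theta(x)=1-\frac1\rho+O(1/x)+\frac{\mu}{v_-h(x)},$$

with a remainder that does not depend on $\mu$. This proves 1 and 3, and it proves 2 on $[x_1,x(\varepsilon)]$ for a large constant $x_1$. On $(-\infty,x_1]$, $h$ is bounded, and $(\log r_\theta)'\ge\mu/v_--C$ because all true variances exceed $v_-$. As $\mu\to\infty$, 2 holds there too.

A change of variable gives

$$\frac1{r_\theta(x_n)}\int_{x_0}^\infty r_\theta'U_n\,dx=\int_0^{n\bar F(x_0)}\{-g'(u)\}\{N_n^+(u)-u\}\,du.$$

By 1, $-g'(u)\to su^{-s-1}$ locally uniformly. By 3 and (A.10), the integrand is at most $Ku^{-s-\eta}$ in modulus for $u\le1$. By 2, $g$ is decreasing for $u\ge1$, with $g(u)\le u^{-s+\eta}$. So (A.10) and integration by parts bound the contribution of $u\ge T$ by $KT^{\beta-s+\eta}$. The integral therefore converges to $\zeta_+(s)$, uniformly in $\theta$.

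The left tail is treated in the same way. By (A.8), $r_\theta(x_n)=n^{1-e(s)+o(1)}$, and in case (C) the same is true of $r_\theta(x_n^-)$. In case (C), the interval $[-x_0,x_0]$ contributes $O(n^\beta)$ to (A.11), which is negligible. Thus, uniformly,

$$\begin{aligned}\text{(F)}\quad nD_n(\mu(s),v_-)&=r_\theta(x_n)\{\zeta_+(s)+o(1)\},\\ \text{(C)}\quad\qquad\ \ nD_n(\theta)&=r_\theta(x_n)\{\zeta_+(s)+o(1)\}+r_\theta(x_n^-)\{\zeta_-(s)+o(1)\}.\end{aligned}\tag{A.13}$$

In case (F) the symmetric formula holds at $-\mu(s)$.

*Step 4: large indices in case (F).* We show that for some $\eta>0$ and all large $n$, $D_n(\mu,v_-)<0$ whenever $|\mu|\ge\mu(1-\eta)$. By symmetry take $\mu>0$, and let $\eta\le1/8$.

Choose $\varepsilon\le1$ with $N_n^+(\varepsilon)=0$ for all $n$, and put $y=x(\varepsilon)$. Since $\sigma_\theta$ increases with $\mu$, property 2 at $s=7/8$ gives $\sigma_\theta\ge3/4$ on $(-\infty,y]$. By (A.10) with $\beta=2/3$ and integration by parts, $\int_{-\infty}^yr_\theta'U_n\le9Kr_\theta(y)$. No observation exceeds $y$, so

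$$\int_y^\infty r_\theta'U_n=\varepsilon r_\theta(y)-n\int_y^\infty\phi_\theta.$$

Since $y-\mu\le\rho\eta R+O(1)$, we have $\phi_\theta\ge c\phi_\theta(y)$ on $[y,y+1/(\eta R)]$ for large $n$, with $c$ independent of $\eta$. Also $n\phi_\theta(y)=\varepsilon h(y)r_\theta(y)\ge c\varepsilon R\,r_\theta(y)$. Hence

$$nD_n(\theta)\le r_\theta(y)(9K+1-c\varepsilon/\eta),$$

which is negative for small $\eta$.

*Step 5: conclusion.* Let $s_1\in(s^*,1)$. Both $\zeta_\pm$ are nonpositive on $(s^*,\bar s)$. They have no multiple zeros, so they are negative there. In case (C) with $s^*<\bar s$, they are also negative at $\bar s$. By (A.13) and Step 4, $D_n$ is eventually negative at all parameters under consideration that (A.12) does not cover. Letting $s_1\downarrow s^*$ gives $D_n^*\le n^{-e(s^*)+o(1)}$.

Conversely, there are $s\in(1/2,\bar s)$ arbitrarily close to $s^*$ at which one of the zeta functions, say $\zeta_+$, is positive. In case (F) take $\theta=(\mu(s),v_-)$. In case (C) take $\theta=(\mu_+,v)$ with $v=v_0/(1-s)$. Then

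$$\frac{r_\theta(x_n)}{r_\theta(x_n^-)}\asymp\exp\Big\{\frac{(x_n-x_n^-)(2\mu_+-x_n-x_n^-)}{2v}\Big\}\to\infty,$$

because $x_n+x_n^-\to m_++m_-<2\mu_+$. In both cases (A.13) gives $D_n(\theta)=n^{-e(s)+o(1)}$. The distance from $\theta$ to the true atoms tends to infinity in case (F) and exceeds $v_0$ in case (C). Thus $D_n^*\ge D_n^\circ\ge n^{-e(s^*)+o(1)}$. ∎

**Proof of Proposition 4.** As before, it suffices to take $\Sigma=v_-I_d$, and we write $\phi_\mu$ and $D_n(\mu)$.

For large $|x|$, $\log(1/f_0(x))\asymp|x|^2$, and its radial derivative is of order $|x|$, uniformly in the direction. In polar coordinates it follows that $Y_i=f_0(X_i)$ has a density of order $\{\log(1/t)\}^{d/2-1}$ at small $t$. For each fixed $y>0$ and large $n$, therefore,

$$cy\le nP\{Y_1\le y/(na_n)\}\le Cy.\tag{A.14}$$

For small $t$, consider the centered random signed measure

$$\Pi_t=\frac1n\sum_i\frac{1\{Y_i\ge t\}}{Y_i}\,\delta_{X_i}-1\{f_0(x)\ge t\}\,dx.$$

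For $t\ge n^{-2}$, its Fourier transform has second moment at most $n^{-1}E[Y_1^{-2}1\{Y_1\ge t\}]\le Ca_n/(nt)$ at every frequency. Fourier inversion of $\phi_\mu$ gives

$$E\sup_\mu\Big|\int\phi_\mu\,d\Pi_t\Big|\le C\{a_n/(nt)\}^{1/2}.\tag{A.15}$$

Take $t=\varepsilon/(na_n)$. By (A.14), all $Y_i$ are at least $t$ with probability at least $1-C\varepsilon$. In that case $D_n(\mu)\le\int\phi_\mu\,d\Pi_t$ for all $\mu$. Hence $D_n^*=O_p(a_n)$.

Let $X^*$ be the observation with the smallest value $Y^*$ of $Y_i$. Then $|X^*|\to\infty$ in probability, and $D_n(X^*)\ge c/(nY^*)-1$. By (A.14), $\liminf P(na_nY^*\le y)\ge1-e^{-cy}$. This proves the positivity statement for all $d\ge2$. It also proves the limit as $K\downarrow0$ when $d\ge3$, since then $a_n\to\infty$.

Now let $d=2$, and take $t=(\log n)/n$. Work on the event $1/y\le nY^*\le y$, whose probability is close to one for large $y$. Some true component satisfies $\pi_{m0}\phi_{\theta_{m0}}(X^*)\ge Y^*/M_0$. The ellipse $\{\pi_{m0}\phi_{\theta_{m0}}\ge t\}$ is contained in $\{f_0\ge t\}$, and its radii of curvature are of order $\sqrt{\log n}$. The point $X^*$ lies outside it, at distance $O(\log\log n/\sqrt{\log n})$.

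Start at the point of the ellipse nearest to $X^*$, and move a fixed distance $z\sqrt{v_-}$ along the inward normal. Call the resulting point $\mu$. The $\phi_\mu$-mass of the ellipse tends to $\Phi(z)$, where $\Phi$ is the standard normal distribution function. By (A.15),

$$D_n(\mu)\ge\frac{\phi_\mu(X^*)}{nY^*}+\int\phi_\mu\,d\Pi_t-\int_{f_0<t}\phi_\mu\ \ge\ \frac{e^{-z^2/2}}{2\pi v_-y}-\{1-\Phi(z)\}-o_p(1).$$

Since $1-\Phi(z)=o(e^{-z^2/2})$, the constant on the right is positive for large $z$. Also $|\mu|\to\infty$. This proves the remaining statement. ∎

**Proof of Theorem 2.** *Sufficiency.* Apply Theorem 1(a), with $\tau_n=n^{-1/2}$ in part (a) and with the $\tau_n$ of (H) in part (b). In both cases $k_n/a_n\to\infty$, so $P(D_n^*\le k_n/2)\to1$ by Proposition 2.

*Necessity.* Put $w=1/(na_n)$. We show that the global oracle property implies $np_n(w)\to\infty$. This is the condition in (a), and it gives the condition in (b) because $np_n(w)\le\kappa_n/a_n$.

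By reflection, assume $\Delta=\Delta_+$. Let $G=(1-w)G_{\tilde\psi}+w\delta_{\theta_+}$ and $\tilde r=\phi_+/f_{\tilde\psi}$. Since $\theta_+$ is not a true atom, w.h.p.

$$\ell_p(G)-\ell_p(G_{\tilde\psi})\ge J_n-np_n(w)-C,\qquad J_n=\sum_i\log\{1+w(\tilde r(X_i)-1)\}.$$

It suffices to show that $J_n$ is bounded below by a tight sequence all of whose subsequential limit laws are unbounded above. For then, if $np_n(w)$ is bounded along a subsequence, $P(O_n)$ does not tend to zero.

Suppose first that $v_+<2v_0$, so that $Er_+^2(X_1)<\infty$. Use the inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, together with (2.3) and a Taylor expansion of $f_0/f_{\tilde\psi}$. With $u=I^{-1}E(r_+\dot\ell)(X_1)$, this gives

$$J_n\ge\frac1{\sqrt n}\sum_i(r_+-1-u^{\top}\dot\ell)(X_i)-C+o_p(1).$$

By linear independence, $r_+-1-u^{\top}\dot\ell$ is not identically zero. The normalized sum therefore has a nondegenerate normal limit, as required.

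Suppose next that $v_+\ge2v_0$, so that $\sqrt n\,a_n\to\infty$. Put $Y_i=w\{r_+(X_i)-1\}$. By (A.4), with $W_n$ as in the proof of Theorem 1,

$$\Big|J_n-\sum_i\log(1+Y_i)\Big|\le Cnw|\tilde\psi-\psi_0|W_n=o_p(1).$$

On the negative half-line, $r_+\le Cr_-$. So (A.9) and its left-tail version give $nE\min(Y_1^2,|Y_1|)=O(1)$. Also $\sum_iY_i=D_n(\theta_+)/a_n=O_p(1)$. Since $0\le y-\log(1+y)\le C\min(y^2,|y|)$ for $y\ge-1/2$, the sums $\sum_i\log(1+Y_i)$ are tight.

On $[0,x_n]$ we have $wr_+\le Cwr_+(x_n)\le C$. Using (A.9) again,

$$nE\min(Y_1^2,1)\ge cnw^2(nV_n/2-1)\ge c.\tag{A.16}$$

We now use the convergence criteria for row-wise i.i.d. null arrays [15, Chapter 15]. Any limit law of the row sums is infinitely divisible. Its Lévy measure is the limit, away from zero, of $n$ times the law of one summand. It can be degenerate only if $nE\min\{\log^2(1+Y_1),1\}\to0$.

By (A.16), every subsequential limit is nondegenerate. Its Lévy measure vanishes on $(-\infty,0)$, because $\log(1+Y_i)\ge\log(1-w)\to0$. An infinitely divisible law that is bounded above has no Gaussian part and no Lévy mass on $(0,\infty)$ [21, Theorem 24.7]. Hence every subsequential limit is unbounded above. ∎

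**Proof of Theorem 3.** Under (H), Theorem 1(a) is available with $k_n\ge\kappa_n/2$, and each stated slope condition gives $\sqrt n\,k_n/\log n\to\infty$.

(a) Almost surely $0<e(s^*)<v_-/(4v_0)<1/4$. If $\kappa_n\ge n^{-o(1)}$, Proposition 3 gives $D_n^*=o_p(\kappa_n)$, and so $P(E_n)\to1$ under (H).

If $\kappa_n\le n^{-\nu}$ along a subsequence, with $\nu>0$, then Proposition 3 and Theorem 1(b) give $\liminf P(O_n)\ge P\{e(s^*)<\nu\}$ along it. This probability is positive, because $P\{\zeta(s)>0\}>0$ for every $s\in(1/2,1)$. It tends to one as $\nu\uparrow v_-/(4v_0)$. This proves necessity and the last assertion.

(b) Sufficiency follows from Theorem 1(a) and $D_n^*=O_p(a_n)$. The other two assertions follow from Theorem 1(b) and the two lower bounds in Proposition 4. ∎

**Proof of Theorem 4.** In case (C), take $\gamma'=v_0$. We have $e(s_\nu)=\nu$, $s_\nu<\bar s$ and $e(s^*)<1/2$. By Proposition 3 and Theorem 1(b),

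$$\liminf P(O_n)\ge P\{e(s^*)<\nu\}=P(s^*>s_\nu).$$

The right side equals one if $s_\nu\le1/2$.

If $s_\nu>1/2$, then $\nu<1/2$. Under (H), Theorem 1(a) applies with $k_n=n^{-\nu+o(1)}$ and gives

$$\liminf P(E_n)\ge P\{e(s^*)>\nu\}=P(s^*<s_\nu).$$

The event $s^*=s_\nu$ forces $\zeta_+(s_\nu)\zeta_-(s_\nu)=0$, so it has probability zero. The two lower bounds therefore add up to one. As $E_n$ and $O_n$ are disjoint, both bounds are limits.

Since there are no multiple zeros, $s^*<s_\nu$ holds exactly when both $\zeta_+$ and $\zeta_-$ are negative on $[s_\nu,\bar s)$. This event has probability $Q^2$, and Lemma 2 gives $0<Q\le s_\nu$. ∎

## References

[1] Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

[2] Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the p-spin SK models. *Ann. Probab.* **30** 605–651.

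[3] Budanova, S. (2025). Penalized estimation of finite mixture models. *J. Econometrics* **249**.

[4] Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. *J. Amer. Statist. Assoc.* **103** 1674–1683.

[5] Cramér, H. and Leadbetter, M. R. (1967). *Stationary and Related Stochastic Processes*. Wiley.

[6] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

[7] Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

[8] Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

[9] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

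[10] Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **II** 807–810. Wadsworth.

[11] Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

[12] Huang, M., Tang, S. and Yao, W. (2022). Statistical inference for normal mixtures with unknown number of components. *Electron. J. Stat.* **16** 5149–5181.

[13] Huang, T., Peng, H. and Zhang, K. (2017). Model selection for Gaussian mixture models. *Statist. Sinica* **27** 147–169.

[14] Kabluchko, Z. and Klimovsky, A. (2014). Complex random energy model: zeros and fluctuations. *Probab. Theory Related Fields* **158** 159–196. arXiv:1201.5098.

[15] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[16] Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

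[17] Li, P., Chen, J. and Marriott, P. (2009). Non-finite Fisher information and homogeneity: an EM approach. *Biometrika* **96** 411–426.

[18] Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

[19] Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.* **49** 3043–3069.

[20] Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.

[21] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

[22] Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. *J. Amer. Statist. Assoc.* **107** 223–232.

[23] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

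[24] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

[25] Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. American Mathematical Society.
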